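# On Boosting Clustering: The Price of Having No Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reweighting schemes for clustering are usually motivated by boosting. We determine what remains of the boosting theorem when no label is available. Consider a black-box randomized clusterer that, under every weighting of $n$ points, separates a hidden cluster from the rest with expected advantage at least $\gamma$. We show that it can be boosted: $(2/\varepsilon)^{O(1/\gamma^2)}$ calls produce a list of that many sets, one of which, with probability $2/3$, has error at most $\varepsilon$. Our main result is that the exponential cost is unavoidable. For every fixed $\varepsilon<1/2$, small $\gamma$, and large $n$, every weighting scheme needs $\exp(\Omega(1/\gamma^2))$ calls in the worst case, even if it may output $e^{cn}$ sets for a small constant $c$. With labels, $O(1/\gamma^2)$ calls suffice. For clusterers that reach the advantage on every call, at fixed $\varepsilon$, we show that $\exp(\tilde O(1/\gamma))$ calls suffice and that, with soft memberships, $\exp(\Omega(1/\sqrt\gamma))$ are necessary.

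**Index Terms**—Clustering, boosting, weighted clustering, list clustering, lower bounds.

## 1 Introduction

Boosting rests on a theorem. A learner that beats chance by $\gamma$ under every weighting of the data can be driven to error $\varepsilon$ with $O(\gamma^{-2}\log(1/\varepsilon))$ calls [1], [2], [3]. The weights that achieve this are computed from the labels, which tell the booster where its mistakes are.

Many clustering algorithms imitate this mechanism, replacing the mistakes by a large loss or an unstable assignment [4], [5], [6]. Nock and Nielsen [7] formalized the analogy. They derived weights from a Bregman projection and, under a weak clustering assumption, bounded the proportion of points whose loss fails to improve. Their guarantee concerns losses, while their experiments also count the true clusters that are missed. This leaves open the question from which boosting started: if a clusterer is slightly better than chance at finding the true clusters under every weighting, can reweighting make it accurate, and at what cost?

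This paper answers that question for black-box clusterers. The output is a list of candidates, as in the framework of Balcan, Blum, and Vempala [8]. We prove the following:

1. Weak clustering implies strong clustering. A list whose length is polynomial in $n$ for fixed $\gamma$ contains the true cluster exactly. A list of length independent of $n$ contains it approximately.
2. For fixed error and lists of length independent of $n$, the optimal worst-case number of calls is $\exp(\Theta(1/\gamma^2))$. This holds even for 51 percent accuracy.
3. A clusterer that never falls below its advantage can be boosted with far fewer calls, but still not with polynomially many.

We know of no earlier lower bound for this problem. Exponential lower bounds are known for supervised boosters restricted to few parallel rounds [9], [10], and for statistical query algorithms that use labels nonadaptively [11]. Our boosters are fully adaptive.

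We borrow several ideas. From [9], [10], we take the distinction between concentrated and spread weights, and the device of revealing the truth when no other answer is valid. Our geometric lemma is inspired by Sherstov's analysis of the gap Hamming problem [12]. The upper bounds build on boosting by trees [13] and branching programs [14], and on guessing the labels of a sample [8]. Lemma 1 is akin to the discrepancy arguments of [15].

Section 2 sets up the model. Section 3 gives the boosters, and Section 4 the main lower bound. Section 5 treats clusterers that never fail, and Section 6 concludes.

## 2 Definitions and Preliminaries

The data set $\mathcal X$ has $n$ points, and $\mathbf u$ is the uniform distribution over it. The *target* $\mathcal C\subseteq\mathcal X$ is a hidden cluster. The *error* of a set $\mathcal L$ is $\mathbf u(\mathcal L\triangle\mathcal C)$. A *membership function* is a map $h:\mathcal X\to[0,1]$. It is *hard* if its values are 0 and 1, and we then identify it with a set. For a distribution $\mathbf w$, we write $\mathbf w^+$ and $\mathbf w^-$ for $\mathbf w$ conditioned on $\mathcal C$ and on its complement. Throughout, $0<\gamma\le1/2$ and $0<\varepsilon<1/2$.

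**Definition 1.** *The advantage of $h$ over $\mathbf w$ is $\mathrm{adv}_{\mathbf w}(h)=|\langle\mathbf w^+-\mathbf w^-,h\rangle|$. It is 1 by convention if $\mathbf w(\mathcal C)\in\{0,1\}$.*

Thus, $(1+\mathrm{adv}_{\mathbf w}(h))/2$ is the balanced accuracy of $h$, up to exchanging the two cluster names. Unlike the advantage of [7], this quantity cannot be observed.

**Definition 2.** *A clusterer is a randomized procedure, possibly with memory, that answers each distribution $\mathbf w$ with a membership function $h$. It is $\gamma$-weak for $\mathcal C$ if, at every call, the expectation of $\mathrm{adv}_{\mathbf w}(h)$ given the past is at least $\gamma$. It is surely $\gamma$-weak if $\mathrm{adv}_{\mathbf w}(h)\ge\gamma$ always.*

For example, suppose that the data lie on the unit sphere and that a hyperplane through the origin separates $\mathcal C$ from the rest with margin $\varrho$. A random hyperplane split is then $(2\varrho/\pi)$-weak, by (5) below.

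> **Algorithm 1.** `General Booster`$(\mathcal X,\gamma,\varepsilon)$
> **for** $t=1,\dots,Q$ **do**
> [1.] Choose $\mathbf w_t$ by any rule, possibly randomized, from $\mathcal X$ and the past;
> [2.] Call the clusterer on $\mathbf w_t$ and receive $h_t$;
> **Output** a list of subsets of $\mathcal X$, chosen by any such rule.

A booster *succeeds* if its list contains a set of error at most $\varepsilon$. It is *valid* for a class of clusterers if it succeeds with probability at least $2/3$, for every target and every clusterer of that class for the target. Step 1 covers all weights computed from losses or from disagreements between past answers. Table 1 summarizes the results.

**TABLE 1.** Synthesis of the Worst-Case Bounds, for Small $\gamma$ and Large $n$

| Clusterer | Calls (fixed $\varepsilon$, list length independent of $n$) | List length ($\varepsilon\le1/32$) | List length (no error) |
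|---|---|---|---|
| $\gamma$-weak | $\exp(\Theta(\gamma^{-2}))$ | $(1/\varepsilon)^{\Theta(\gamma^{-2})}$ | $n^{\Theta(\gamma^{-2})}$ |
| surely $\gamma$-weak | $\exp(\Omega(\gamma^{-1/2}))$ to $\exp(\tilde O(\gamma^{-1}))$ | $(1/\varepsilon)^{\Omega(1/\gamma)}$ to $(\gamma\varepsilon)^{-O(1/\gamma)}$ | $n^{\Theta(1/\gamma)}$ |

We shall use four elementary facts. First, an answer can be *hardened* by thresholding it at a uniform random level. By Jensen's inequality, this does not decrease its expected advantage. Second, for $q=\mathbf w(\mathcal C)$,

$$|\mathrm{Cov}_{\mathbf w}(h,1_{\mathcal C})|=q(1-q)\,\mathrm{adv}_{\mathbf w}(h).\tag{1}$$

Third, call a set *pure* if it lies in $\mathcal C$ or in its complement. A pure set $\mathcal A$ has advantage at least $\mathbf w(\mathcal A)$. Fourth, let $\mathcal H$ be the union of a uniformly random subfamily of disjoint sets $\mathcal A_1,\mathcal A_2,\dots$. Khintchine's inequality, $\mathbb E|\sum\pm a_i|\ge(\sum a_i^2/2)^{1/2}$ [16], together with the symmetry of the signs, gives

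$$\mathbb E\,\mathrm{adv}_{\mathbf w}(\mathcal H)\ge\Big(\frac18\sum_i\big(\mathbf w^+(\mathcal A_i)-\mathbf w^-(\mathcal A_i)\big)^2\Big)^{1/2}.\tag{2}$$

## 3 From Weak to Strong Clustering

### 3.1 Exact Recovery

A booster cannot tell whether an answer is right, but the answers rule out some targets. Let $\mathcal R\subseteq\mathcal X$ have even size $m$. For a *half* $\mathcal B\subset\mathcal R$, that is, a subset of size $m/2$, define

$$a(h,\mathcal B)=\frac2m\Big|\sum_{x\in\mathcal B}h(x)-\sum_{x\in\mathcal R\setminus\mathcal B}h(x)\Big|.$$

**Lemma 1.** *For any $h_1,\dots,h_J$, some half satisfies $\frac1J\sum_ja(h_j,\mathcal B)\le1/\sqrt{m-1}$. For a single $h$, some half satisfies $a(h,\mathcal B)\le2/m$.*

**Proof.** The $\pm1$ indicators of a uniformly random half have pairwise correlation $-1/(m-1)$. With $\bar h$ the mean of $h$ on $\mathcal R$, this gives

$$\mathbb E\,a(h,\mathcal B)^2=\frac4{m(m-1)}\sum_{x\in\mathcal R}(h(x)-\bar h)^2\le\frac1{m-1}.$$

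The first claim follows by averaging. For the second, sort the values of $h$ and put every other point in $\mathcal B$. □

From now on, $m$ is the least even integer $\ge1+4/\gamma^2$ for a $\gamma$-weak clusterer. For a surely $\gamma$-weak one, it is the least even integer $>2/\gamma$.

**Theorem 1.** *Let $s\ge m$ and $0<\delta<1$. For every $\mathcal S\subseteq\mathcal X$ with $|\mathcal S|\le s$, a procedure `Decode` returns at most $(es/m)^m$ subsets of $\mathcal S$. These include $\mathcal C\cap\mathcal S$ with probability at least $1-\delta$. It uses at most $J\binom sm$ calls and $Js^{O(m)}$ further time, where $J=\lceil2\gamma^{-2}\ln(\binom sm/\delta)\rceil$. For a surely $\gamma$-weak clusterer, $J=1$ suffices and the procedure never errs.*

**Proof.** For each $\mathcal R\subseteq\mathcal S$ of size $m$, call the clusterer $J$ times on the uniform distribution over $\mathcal R$. Let $\mathcal B_{\mathcal R}$ be a half minimizing the average of $a(h_j,\cdot)$. By Lemma 1, this average is at most $\gamma/2$ in the weak case, and less than $\gamma$ in the sure case.

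If $\mathcal C\cap\mathcal R$ is a half, then $a(h_j,\mathcal C\cap\mathcal R)$ is the advantage of $h_j$. By the Azuma-Hoeffding inequality, $\mathcal B_{\mathcal R}=\mathcal C\cap\mathcal R$ thus has probability at most $e^{-J\gamma^2/2}\le\delta/\binom sm$. In the sure case, it is impossible.

Return all $\mathcal L\subseteq\mathcal S$ such that $\mathcal L\cap\mathcal R\ne\mathcal B_{\mathcal R}$ for every $\mathcal R$. This family shatters no set of size $m$, so Sauer's lemma [17] bounds its size by $(es/m)^m$. The same bound holds on every prefix of $\mathcal S$, so the family can be built one point at a time. □

Take $\mathcal S=\mathcal X$, and suppose that the target minimizes some efficiently computable loss. The best set of the list is then, with probability $1-\delta$, a *global* minimizer. For fixed $\gamma$, it is found in polynomial time.

### 3.2 A Number of Calls Independent of $n$

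The next lemma is the analysis of Kearns and Mansour [13]. What matters here is that a complete tree can be grown without labels.

**Lemma 2.** *Start from the single cell $\mathcal X$. In each of $T$ rounds, split every nonempty cell by the hardened answer of a $\gamma$-weak clusterer to the uniform distribution on that cell. The best union of final cells has expected error at most $\frac12e^{-\gamma^2T/2}$.*

**Proof.** This error is at most $\Phi=\sum_{\mathcal A}\sqrt{\mathbf u(\mathcal A\cap\mathcal C)\,\mathbf u(\mathcal A\setminus\mathcal C)}$, where the sum is over cells. Initially, $\Phi\le1/2$. Suppose that an answer contains fractions $p^+$ and $p^-$ of $\mathcal A\cap\mathcal C$ and $\mathcal A\setminus\mathcal C$. The term of $\mathcal A$ is multiplied by

$$\sqrt{p^+p^-}+\sqrt{(1-p^+)(1-p^-)}\le\sqrt{1-(p^+-p^-)^2}\le1-\tfrac12(p^+-p^-)^2.$$

The conditional expectation of this factor is at most $1-\gamma^2/2$. □

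The number of unions of cells is doubly exponential in $T$. We use `Decode` to prune them.

**Theorem 2.** *There is a valid booster for $\gamma$-weak clusterers whose number of calls and list length are both $(2/\varepsilon)^{O(1/\gamma^2)}$.*

**Proof.** Let $\eta=\varepsilon/12$ and $T=\lceil2\gamma^{-2}\ln(5/\eta)\rceil$. Let $\mathcal F$ be the family of unions of cells in Lemma 2. With probability at least $0.9$, it contains a set $\mathcal H^*$ of error at most $\eta$. Fix

$$s=\lceil m/\eta^3\rceil,\qquad\Lambda=\lfloor(es/m)^m\rfloor,\qquad R=(100\Lambda)^2\,2^{T+1}.$$

Since $\Lambda\le(3/\eta^3)^m$, we have $e^{-8\eta^2s}\le1/(100\Lambda)$.

Draw $R$ samples of $s$ independent uniform points, and decode each with $\delta=1/(10R)$. Let $D_i$ denote the fraction of sample $i$ on which two sets differ. Say that $\mathcal H\in\mathcal F$ *matches* sample $i$ if it is within $4\eta$, for $D_i$, of a set decoded from that sample. Keep the sets that match at least half of the samples. Call two sets *far* if they differ on more than $10\eta n$ points. Output a maximal family of pairwise far kept sets, truncated to $8\Lambda$ members.

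By Hoeffding's inequality, $D_i(\mathcal H^*,\mathcal C)>4\eta$ has probability below $0.01$. By Markov's inequality, and counting decoding failures, $\mathcal H^*$ is kept except with probability $0.12$.

A far pair has $D_i\le8\eta$ with probability at most $1/(100\Lambda)$. Apply Hoeffding's inequality over $i$, and a union bound over at most $4^{2^T}$ pairs. Except with probability $0.01$, every far pair has $D_i\le8\eta$ for at most a fraction $1/(50\Lambda)$ of the samples.

Suppose that all these events hold and that $8\Lambda$ kept sets are pairwise far. On average over $i$, at least $4\Lambda$ of them match sample $i$, which has at most $\Lambda$ decoded sets. Hence, on average, at least $3\Lambda$ pairs share a decoded set and have $D_i\le8\eta$. But this average is at most $32\Lambda^2/(50\Lambda)<\Lambda$, a contradiction.

No truncation therefore occurs. By maximality, some output set is within $10\eta$ of $\mathcal H^*$, and so has error at most $\varepsilon$. The number of calls is at most $2^T+RJ\binom sm=(2/\varepsilon)^{O(1/\gamma^2)}$. □

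The theorem extends to $k$ true clusters, provided the clusterer is $\gamma$-weak for each of them. Run the booster $O(\log k)$ times with error $\varepsilon/k$, and pool the lists. With probability at least $2/3$, some $k$-tuple of pooled sets describes the true partition on all but $\varepsilon n$ points. This takes $(2k/\varepsilon)^{O(1/\gamma^2)}$ calls.

### 3.3 The Lists Cannot Be Much Shorter

**Lemma 3.** *Let $\gamma\le1/3$. Put $s=\lfloor1/(8\gamma^2)\rfloor$ in the weak case and $s=\lfloor1/(3\gamma)\rfloor$ in the sure case. Whatever the number of calls, exact recovery with probability $2/3$ needs lists of length $\frac23\binom ns$. If $\varepsilon\le1/32$ and $\lfloor s/(2\varepsilon)\rfloor$ divides $n$, a valid booster needs lists of length $\frac23(16\varepsilon)^{-s/2}$.*

**Proof.** Divide $\mathcal X$ into $M$ equal groups, and take as targets the unions of $s$ groups. One clusterer serves all these targets. In the weak case, it returns a random union of groups, whose expected advantage is at least $1/\sqrt{8s}$ by (2).

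In the sure case, let $\alpha=1/(3s)$ and sort the groups by decreasing weight. Return the shortest prefix $\mathcal H$ with $\mathbf w(\mathcal H)\ge\alpha$. If $\mathcal H$ is one group, it is pure. Otherwise, $\mathbf w(\mathcal H)<2\alpha$, while $\mathbf w^+(\mathcal H)$ is either 0 or at least $1/s=3\alpha$. Since $\mathbf w(\mathcal H)$ lies between $\mathbf w^+(\mathcal H)$ and $\mathbf w^-(\mathcal H)$, the advantage is at least $\alpha$.

The law of the list thus does not depend on the target, and $M=n$ gives the first claim. For the second, take $M=\lfloor s/(2\varepsilon)\rfloor$. Two targets within $\varepsilon$ of the same set share at least $s/2$ groups. A listed set therefore serves at most a fraction $2^s(s/M)^{s/2}\le(16\varepsilon)^{s/2}$ of the targets. □

## 4 A Lower Bound for All Weighting Schemes

In this section and in Section 5.2, we fix $\varepsilon$ and put $\beta=(1/2-\varepsilon)/3$. Implicit constants depend only on $\varepsilon$.

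Answering with independent noisy copies of the target would not prove a lower bound, since a vote would remove the noise. We need answers that have an advantage and yet, over exponentially many calls, reveal almost nothing.

### 4.1 Decoys

Consider a random target described by independent variables $\boldsymbol\theta$ and $\xi_x$ ($x\in\mathcal X$). Whether $x\in\mathcal C$ depends only on $x$, $\boldsymbol\theta$, and $\xi_x$. A *decoy* is a clusterer that never reads $\boldsymbol\theta$, but may read some of the $\xi_x$. It *slips* at a call if it breaks its guarantee for the actual target. In the weak case, this means that its expected advantage, over the coins of that call, is below $\gamma$. In the sure case, it means that the realized advantage is below $\gamma$.

**Lemma 4.** *Suppose that $\beta^2n\ge3$ and that:*

1. *At each call, whatever the past and the query, the decoy reads at most $\rho n$ variables and slips with probability at most $\rho$.*
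2. *With probability at least $0.99$ over $\boldsymbol\theta$, we have $\sum_x\min\{\Pr(x\in\mathcal C\mid\boldsymbol\theta),\Pr(x\notin\mathcal C\mid\boldsymbol\theta)\}\ge(1/2-\beta)n$.*

*Consider any booster with $Q\le\beta/(10\rho)$ calls and at most $e^{\beta^2n}$ output sets. There are a target and a $\gamma$-weak (respectively, surely $\gamma$-weak) clusterer on which it succeeds with probability at most $0.1$.*

**Proof.** Given the variables, let the clusterer follow the decoy, but answer $\mathcal C$ whenever the decoy would slip. This clusterer meets its guarantee. Its run differs from the decoy's with probability at most $Q\rho$.

In the decoy's run, condition on everything that the booster and the decoy have seen. The list is then fixed, while $\boldsymbol\theta$ and the unread variables keep their original law. Fix $\boldsymbol\theta$ as in condition 2. The mistakes of a listed set on the unread points are independent. Their expected number is at least

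$$(1/2-\beta)n-Q\rho n\ge(\varepsilon+\beta)n.$$

By Hoeffding's inequality, that set has error at most $\varepsilon$ with probability at most $e^{-2\beta^2n}$. The overall success probability is at most $Q\rho+0.01+e^{-\beta^2n}\le0.1$. Some value of the variables does no better than this average. □

### 4.2 Vectors in Robust General Position

Let $\tau=\sqrt{3/\beta}$, let $d$ be a large integer, and let $N=\lfloor e^{d/15}\rfloor$. Let $\boldsymbol\theta$ be a standard Gaussian vector of $\mathbb R^{2d}$.

**Lemma 5.** *There are unit vectors $\mathbf z_1,\dots,\mathbf z_N\in\mathbb R^{2d}$ such that:*

1. *Any $2d$ of them contain a sequence of $d$ vectors, each at distance more than $1/2$ from the span of its predecessors.*
2. *With probability at least $0.99$ over $\boldsymbol\theta$, at most $\beta N$ of them have $|\langle\boldsymbol\theta,\mathbf z_i\rangle|\ge\tau$.*

**Proof.** Draw the vectors independently and uniformly. The squared distance from one of them to a fixed $d$-dimensional subspace has the law of $B/(A+B)$, where $A$ and $B$ are independent $\chi^2_d$ variables. It is at most $1/4$ with probability

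$$\Pr(A\ge3B)\le\mathbb E\,e^{(A-3B)/6}=(3/4)^{d/2}.$$

Hence, the probability that some $d$ vectors all lie within $1/2$ of the span of $d$ others is at most $N^{2d}(3/4)^{d^2/2}=o(1)$. Outside this event, a greedy choice among $2d$ vectors cannot stop before it has $d$ of them. This gives property 1.

We have $\|\boldsymbol\theta\|^2\le4d$ with probability $1-o(1)$. Given such a $\boldsymbol\theta$, the events $|\langle\boldsymbol\theta,\mathbf z_i\rangle|\ge\tau$ are independent, each with probability at most $2/\tau^2=2\beta/3$. More than $\beta N$ of them thus occur with probability $o(1)$. By Markov's inequality, property 2 holds for all but an $o(1)$ fraction of the draws. □

Fix these vectors, and define $\kappa=\frac18\Pr(\mathcal N(0,1)\ge2\tau+2)$. The next lemma says that spread weights, chosen without knowing $\boldsymbol\theta$, almost never fit in the slab $|\langle\boldsymbol\theta,\mathbf z\rangle|\le\tau$.

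**Lemma 6.** *For every distribution $\boldsymbol\nu$ on $\{1,\dots,N\}$ with $\max_i\nu_i\le1/(2d)$,*

$$\Pr\Big(\sum_i\nu_i\big(|\langle\boldsymbol\theta,\mathbf z_i\rangle|-\tau\big)_+\le\kappa\Big)\le e^{-2\kappa d}.$$

**Proof.** Write $Y_i=(|\langle\boldsymbol\theta,\mathbf z_i\rangle|-\tau)_+$. First let $\boldsymbol\nu$ be uniform on $2d$ indices, and take the sequence of Lemma 5. Given the inner products of $\boldsymbol\theta$ with the predecessors of $\mathbf z_i$, the variable $\langle\boldsymbol\theta,\mathbf z_i\rangle$ is Gaussian with standard deviation more than $1/2$. Whatever its mean, $Y_i\ge1$ with conditional probability at least $8\kappa$. The conditional expectation of $e^{-Y_i}$ is thus at most $1-8\kappa(1-1/e)\le e^{-4\kappa}$. The terms outside the sequence are nonnegative, so

$$\mathbb E\exp\Big(-2d\sum_i\nu_iY_i\Big)\le e^{-4\kappa d}.$$

The left-hand side is convex in $\boldsymbol\nu$, and every admissible $\boldsymbol\nu$ is a mixture of such uniform distributions. The bound therefore holds in general, and Markov's inequality concludes. □

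### 4.3 Finishing Up: The Hard Clusterer

**Theorem 3.** *For every $\varepsilon<1/2$, there are $c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and every data set with $n\ge e^{1/\gamma^2}$ points. For any booster with at most $e^{c/\gamma^2}$ calls and at most $e^{cn}$ output sets, there are a target and a $\gamma$-weak clusterer with hard answers on which it succeeds with probability at most $0.1$.*

**Proof.** Let $d=\lfloor(\kappa/(101\gamma))^2\rfloor$. Divide $\mathcal X$ into $N$ blocks of at most $2n/N$ points. Put $\mathbf z(x)=\mathbf z_i$ on block $i$, and $t_x=\langle\boldsymbol\theta,\mathbf z(x)\rangle$. With independent fair signs $\xi_x$, the target is

$$\mathcal C=\{x:t_x+\tau\xi_x>0\}.$$

A point with $|t_x|<\tau$ belongs to $\mathcal C$ with probability $1/2$. By Lemma 5, with probability $0.99$, at most $2\beta n$ points are not of this kind. Condition 2 of Lemma 4 follows.

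*The decoy.* On query $\mathbf w$, call a block *heavy* if its weight exceeds $1/(8d)$. The decoy reads $\xi_x$ on the heavy blocks, which have at most $16dn/N$ points. It then divides $\mathcal X$ into four regions:

- the union $\mathcal U$ of the heavy blocks;
- the sets $\mathcal E_+$ and $\mathcal E_-$ of points outside $\mathcal U$, read at earlier calls, with $\xi_x=+1$ and $\xi_x=-1$, respectively;
- the set $\mathcal V$ of unread points.

It selects a region $\mathcal A$ of largest weight, so that $\mathbf w(\mathcal A)\ge1/4$. If $\mathcal A=\mathcal U$, it cuts each heavy block in two according to $\xi_x$ and returns a random union of the pieces. Otherwise, it draws a standard Gaussian vector $\mathbf g$ and returns

$$\mathcal H_{\mathbf g}=\{x\in\mathcal A:\langle\mathbf g,\mathbf z(x)\rangle>0\}.$$

We show that it slips with probability $e^{-\Omega(d)}$. It cannot slip when $\mathbf w(\mathcal C)\in\{0,1\}$, so we ignore that case.

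*Concentrated weights.* Let $\mathcal A=\mathcal U$. There are at most $16d$ pieces, and they are pure. The absolute values of the differences in (2) thus sum to $\mathbf w^+(\mathcal U)+\mathbf w^-(\mathcal U)\ge1/4$. By the Cauchy-Schwarz inequality, the expected advantage is at least $1/(46\sqrt d)\ge\gamma$.

*Spread weights: localization.* Let $\mathcal A\ne\mathcal U$, and let $\mathbf v$ be $\mathbf w$ conditioned on $\mathcal A$. Every block has $\mathbf v$-weight at most $1/(2d)$. For any $\mathcal H\subseteq\mathcal A$, we claim that

$$\mathrm{adv}_{\mathbf w}(\mathcal H)+\mathrm{adv}_{\mathbf w}(\mathcal A\setminus\mathcal H)\ge\mathbf w(\mathcal A)\,\mathrm{adv}_{\mathbf v}(\mathcal H).\tag{3}$$

Put $\alpha^\pm=\mathbf w^\pm(\mathcal A)$, so that $\max\alpha^\pm\ge\mathbf w(\mathcal A)$. If one of $\alpha^\pm$ vanishes, the left-hand side equals the other. Otherwise, put $p^\pm=\mathbf v^\pm(\mathcal H)$. The left-hand side is $|\Delta_1|+|\Delta_2|$, where $\Delta_1=\alpha^+p^+-\alpha^-p^-$ and $\Delta_2=\alpha^+(1-p^+)-\alpha^-(1-p^-)$. The identities $\alpha^\pm(p^+-p^-)=(1-p^\mp)\Delta_1-p^\mp\Delta_2$ give (3).

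Since $\mathcal H_{\mathbf g}$ and $\mathcal A\setminus\mathcal H_{\mathbf g}$ have the same law, we obtain

$$\mathbb E_{\mathbf g}\,\mathrm{adv}_{\mathbf w}(\mathcal H_{\mathbf g})\ge\tfrac18\,\mathbb E_{\mathbf g}\,\mathrm{adv}_{\mathbf v}(\mathcal H_{\mathbf g}).\tag{4}$$

This settles the case $\mathbf v(\mathcal C)\in\{0,1\}$. In the remaining case, define $b(x)=\|\boldsymbol\theta\|\arcsin(t_x/\|\boldsymbol\theta\|)$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Hence,

$$\mathbb E_{\mathbf g}\,\mathrm{adv}_{\mathbf v}(\mathcal H_{\mathbf g})\ge\mathbb E_{\mathbf g}\big[\mathrm{sign}\langle\mathbf g,\boldsymbol\theta\rangle\,\langle\mathbf v^+-\mathbf v^-,1_{\mathcal H_{\mathbf g}}\rangle\big]=\frac{\langle\mathbf v^+-\mathbf v^-,b\rangle}{\pi\|\boldsymbol\theta\|}.\tag{5}$$

*The gain outside the slab.* The distribution $\mathbf v$ is independent of $\boldsymbol\theta$. By Lemma 6 and $\chi^2$ concentration, except with probability $e^{-\Omega(d)}$,

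$$\tau^2\le\|\boldsymbol\theta\|^2\le4d,\qquad\sum_xv_x(|t_x|-\tau)_+>\kappa.$$

Fix such a $\boldsymbol\theta$. Let $\tau'=\|\boldsymbol\theta\|\arcsin(\tau/\|\boldsymbol\theta\|)\le2\tau$. Write $b=b_1+b_2$, where $b_1$ is $b$ clipped to $[-\tau',\tau']$. Then $b_2\ge0$ on $\mathcal C$ and $b_2\le0$ elsewhere. Since $\arcsin$ has slope at least 1, we also have $|b_2(x)|\ge(|t_x|-\tau)_+$. Therefore,

$$\langle\mathbf v^+-\mathbf v^-,b_2\rangle=\langle\mathbf v^++\mathbf v^-,|b_2|\rangle\ge\langle\mathbf v,|b_2|\rangle>\kappa.\tag{6}$$

*The loss inside the slab.* It remains to show that, except with probability $e^{-\Omega(d)}$,

$$\langle\mathbf v^+-\mathbf v^-,b_1\rangle\ge-\kappa/2.\tag{7}$$

On $\mathcal E_+\setminus\mathcal C$, the function $b_1$ takes its minimal value $-\tau'$. On $\mathcal E_-\cap\mathcal C$, it takes its maximal value $\tau'$. So (7) holds when $\mathcal A=\mathcal E_\pm$.

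Now let $\mathcal A=\mathcal V$. Put $\mathcal M=\{x\in\mathcal V:-\tau<t_x\le\tau\}$ and $\lambda=\kappa/(24\tau)$.

Suppose first that $\mathbf v(\mathcal M)\le\lambda$. One of $\{t_x>\tau\}$ and $\{t_x\le-\tau\}$ has $\mathbf v$-weight at least $1/3$. In the first case, $\mathbf v^+(\mathcal M)\le3\lambda$, and so

$$\langle\mathbf v^+,b_1\rangle\ge\tau'-6\lambda\tau'\ge\tau'-\kappa/2.$$

As $\langle\mathbf v^-,b_1\rangle\le\tau'$, this gives (7). The second case is symmetric.

Suppose now that $\mathbf v(\mathcal M)>\lambda$. Let $\bar b$ be the $\mathbf v$-mean of $b_1$ on $\mathcal M$, and define

$$S_0=\sum_{x\in\mathcal M}v_x\xi_x,\qquad S_1=\sum_{x\in\mathcal M}v_x(b_1(x)-\bar b)\,\xi_x.$$

These signs are unread, hence independent and fair, and $\sum_xv_x^2\le1/(2d)$. By Hoeffding's inequality, $|S_0|\le\lambda/2$ and $|S_1|\le\kappa\lambda/8$, except with probability $e^{-\Omega(d)}$.

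The first bound gives both $\mathcal C$ and its complement a $\mathbf v$-weight of at least $\lambda/4$. Since $b_1=\tau'\ge\bar b$ on $(\mathcal V\cap\mathcal C)\setminus\mathcal M$, we have $\sum_{x\in\mathcal C}v_x(b_1(x)-\bar b)\ge S_1/2$. Thus, $\langle\mathbf v^+,b_1\rangle\ge\bar b-\kappa/4$. Symmetrically, $\langle\mathbf v^-,b_1\rangle\le\bar b+\kappa/4$. This proves (7).

*Conclusion.* By (4)-(7), the expected advantage is at least $\kappa/(32\pi\sqrt d)\ge\gamma$, except with probability $e^{-\Omega(d)}$. Lemma 4 applies with $\rho=e^{-\Omega(d)}=e^{-\Omega(1/\gamma^2)}$. □

Theorems 2 and 3 match. In Lemma 2, the error bound decays as $e^{-\gamma^2T/2}$ in the number of rounds, as it does with labels [3], but every round doubles the number of calls. Theorem 3 shows that, at fixed error, no weighting rule improves this cost by more than a constant factor in the exponent.

A little supervision does not help.

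**Corollary 1.** *In the setting of Theorem 3, allow the booster to ask $c/(2\gamma^2)$ adaptive yes/no questions about $\mathcal C$, such as whether two points are in the same cluster. It cannot be valid with at most $e^{c/(2\gamma^2)}$ calls and $e^{cn/2}$ output sets.*

**Proof.** Run it once for each possible sequence of replies, enforcing both budgets, and pool the lists. The run with the correct replies faces a $\gamma$-weak clusterer. The pooled booster would thus be valid without questions, contradicting Theorem 3. □

## 5 Clusterers That Never Fail

With labels, a booster can check each answer and discard the bad ones, so sure and expected advantages are almost interchangeable. Without labels, they lead to different exponents.

### 5.1 A Faster Booster

**Theorem 4.** *There is a valid booster for surely $\gamma$-weak clusterers whose number of calls and list length are both $(\gamma\varepsilon)^{-O(1/\gamma)}$.*

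**Proof.** We first describe a branching program booster, in the manner of [14], which uses the labels of a few random points. Let $\eta=\varepsilon/40$, $\omega=\lceil1/(\gamma\eta)\rceil$, $s=8\omega^3$, and $T=\omega^2$. Maintain $f:\mathcal X\to\{0,1/\omega,\dots,1\}$, initially zero.

In each round, split every nonempty level set of $f$ as in Lemma 2. Then draw $s$ fresh uniform points. On each resulting cell, let the new function $f'$ be the sample frequency of $\mathcal C$, rounded to the grid. Use frequency $1/2$ if the cell has no sample point.

Let $\ell(f)=\mathbb E_{\mathbf u}(1_{\mathcal C}-f)^2$. Let $G\le\ell(f)$ be the mean variance of $1_{\mathcal C}$ within the level sets. Consider a level set with a proportion $q$ of target points. By (1), a split of advantage $a$ lowers its variance by at least $4(q(1-q)a)^2$. By Jensen's inequality, the splits lower $G$ by at least $4\gamma^2G^2$ in expectation.

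A cell $\mathcal A$ with $n_{\mathcal A}$ sample points has mean squared estimation error at most $1/(2(n_{\mathcal A}+1))$. Moreover, $\mathbb E[1/(n_{\mathcal A}+1)]\le1/((s+1)\mathbf u(\mathcal A))$. There are at most $2(\omega+1)$ cells, so estimation and rounding add at most

$$\frac{2(\omega+1)}{s+1}+\frac1{2\omega^2}\le\gamma^2\eta^2$$

to the expected loss. The function $\varphi(y)=y-2\gamma^2y^2$ is increasing and concave on $[0,1]$. Consequently,

$$\mathbb E\,\ell(f')\le\varphi(\mathbb E\,\ell(f))+\gamma^2\eta^2.$$

The expected loss thus drops by at least $\gamma^2\eta^2$ per round until it is at most $\eta$, and then stays at most $\eta$. After $T$ rounds, $\{f\ge1/2\}$ has expected error at most $4\eta=\varepsilon/10$. Its error is at most $\varepsilon$ with probability at least $0.9$.

To remove the labels, run one copy of this booster per candidate labeling of the points sampled so far. In each round, all copies make their calls first. A common sample is then drawn, and `Decode` is run on the union of all samples. Each copy branches into the decoded labelings that extend its own.

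By Theorem 1, there are never more than $(eTs/m)^m$ copies, with $m=O(1/\gamma)$, and the correctly labeled copy always survives. Each sample is drawn after the answers that it evaluates, so the analysis above applies to this copy. Output the final sets of all copies. □

### 5.2 Polynomially Many Calls Are Still Not Enough

A sure decoy needs one answer whose advantage stays away from zero for almost all targets. We obtain it by isolating a single hidden sign.

We use the Hanson-Wright inequality in the following form [18]. There are absolute constants $c_1,C_1>0$ such that, for $\mathbf z$ uniform on $\{\pm1\}^d$ and any symmetric matrix $A$ of operator norm at most 1,

$$\mathbb E\exp\big(t(\mathbf z^\top A\mathbf z-\mathrm{tr}A)\big)\le\exp(C_1t^2\|A\|_F^2),\qquad0<t\le c_1.$$

**Lemma 7.** *There is an absolute constant $c_2>0$ such that the following holds for large $d$ and $K=c_2\sqrt d$. Let $\nu$ be a distribution on $\{\pm1\}^d$ with $\nu(\mathbf z)\le e^K2^{-d}$ everywhere. Then there are a coordinate vector $\mathbf e_j$ and a function $g:\{\pm1\}^d\to[-8,8]$ with*

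$$\mathbb E_\nu g=0,\qquad\|\mathbb E_\nu[g(\mathbf z)\mathbf z]-\mathbf e_j\|\le1/\sqrt K.$$

**Proof.** By Jensen's inequality, every function $F$ satisfies $\mathbb E_\nu F\le K+\ln\mathbb E_{\mathrm{unif}}e^F$. Let $\boldsymbol\mu$ and $\Sigma$ be the mean and covariance of $\nu$. Taking $F=\langle\boldsymbol\mu,\mathbf z\rangle$ gives $\|\boldsymbol\mu\|^2\le2K$.

Obtain $A$ from $\Sigma$ by replacing each eigenvalue $\sigma$ with $\min(\sigma-1,1)$, and put $S=\|A\|_F^2$. Then

$$\mathbb E_\nu(\mathbf z^\top A\mathbf z-\mathrm{tr}A)=\mathrm{tr}(A(\Sigma-I))+\boldsymbol\mu^\top A\boldsymbol\mu\ge S-2K.$$

Take $F=t(\mathbf z^\top A\mathbf z-\mathrm{tr}A)$ with $t=\min(c_1,1/(2C_1))$. This gives $t(S-2K)\le K+tS/2$, so $S=O(K)$. For $c_2$ small enough, some $j$ has $\|A\mathbf e_j\|^2\le S/d\le1/(4K)$.

Let $\mathbf a=\psi(\Sigma)\mathbf e_j$, where $\psi(\sigma)=1/\max(1,\sigma)$. Both $|\psi(\sigma)-1|$ and $|\sigma\psi(\sigma)-1|$ are at most $|\min(\sigma-1,1)|$. Hence, $\|\mathbf a-\mathbf e_j\|$ and $\|\Sigma\mathbf a-\mathbf e_j\|$ are at most $1/(2\sqrt K)$.

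The function $g_0=\langle\mathbf a,\mathbf z-\boldsymbol\mu\rangle$ is centered, is bounded by $2\sqrt d$, and has $\mathbb E_\nu[g_0\mathbf z]=\Sigma\mathbf a$. Also,

$$g_0=(z_j-\mu_j)-\langle\mathbf a-\mathbf e_j,\boldsymbol\mu\rangle+\langle\mathbf a-\mathbf e_j,\mathbf z\rangle.$$

The first two terms are at most 2 and 1 in absolute value. By Hoeffding's inequality, the third exceeds 1 in absolute value with $\nu$-probability at most $e^K\cdot2e^{-2K}$. Obtain $g$ by clipping $g_0$ to $[-4,4]$ and recentering. Then $\|\mathbb E_\nu[(g-g_0)\mathbf z]\|\le8de^{-K}\le1/(2\sqrt K)$ for large $d$. □

**Theorem 5.** *For every $\varepsilon<1/2$, there are $c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and $n\ge2^{1/\gamma}$. For any booster with at most $e^{c/\sqrt\gamma}$ calls and at most $e^{cn}$ output sets, there are a target and a surely $\gamma$-weak clusterer on which it succeeds with probability at most $0.1$. If the answers must be hard, the same holds with $e^{c/\gamma^{1/6}}$ calls.*

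**Proof.** Let $d=\lfloor1/(64\gamma)\rfloor$. Assign vectors $\mathbf z(x)\in\{\pm1\}^d$ so that each is used at most $2n2^{-d}$ times. Draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^d$ and each $\xi_x$ uniformly from $\{1,\dots,d\}$. Put

$$y_x=\theta_{\xi_x}z_{\xi_x}(x),\qquad\mathcal C=\{x:y_x=1\}.$$

Then $\mathbb E[y_x\mid\boldsymbol\theta]=\langle\boldsymbol\theta,\mathbf z(x)\rangle/d$, whose mean absolute value is at most $1/\sqrt d$. Condition 2 of Lemma 4 follows from Markov's inequality.

On query $\mathbf w$, the decoy reads $\xi_x$ wherever $w_x>e^K/(4n)$, that is, on at most $4e^{-K}n$ points. Suppose that the points read so far have weight at least $1/2$. The decoy groups them by $(\xi_x,z_{\xi_x}(x))$ into $2d$ pure sets and returns the heaviest. Its advantage is at least $1/(4d)$.

Otherwise, let $\mathbf v$ be $\mathbf w$ conditioned on the unread points. We have $v_x\le e^K/(2n)$, so Lemma 7 applies to the law of $\mathbf z(x)$ under $\mathbf v$. The decoy returns $h(x)=1/2+g(\mathbf z(x))/16$ on unread points and $1/2$ elsewhere. Let $Y=\sum_xv_xg(\mathbf z(x))y_x$. By (1),

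$$\mathrm{adv}_{\mathbf w}(h)\ge2|\mathrm{Cov}_{\mathbf w}(h,y)|\ge|Y|/16.$$

Now, $d\,\mathbb E[Y\mid\boldsymbol\theta]=\theta_j+\langle\boldsymbol\theta,\mathbf r\rangle$ for a fixed vector $\mathbf r$ of norm at most $1/\sqrt K$. This has absolute value at least $1/2$, except with probability $2e^{-K/8}$. Given $\boldsymbol\theta$, the terms of $Y$ are independent, and $\sum_xv_x^2\le e^K2^{-d}$. By Hoeffding's inequality, $Y$ is within $1/(4d)$ of its conditional mean, except with probability $e^{-K}$. The advantage is then at least $1/(64d)\ge\gamma$. Lemma 4 applies with $\rho=e^{-\Omega(\sqrt d)}$.

For hard answers, take $d=\lfloor\gamma^{-1/3}\rfloor$ instead. If some $w_x\ge d^{-3}$, return the pure set $\{x\}$. Otherwise, proceed as above and round $h$ independently at each point. Since $\sum_xw_x^2\le d^{-3}$, rounding changes $\mathrm{Cov}_{\mathbf w}(h,y)$ by more than $1/(256d)$ with probability $e^{-\Omega(d)}$. Outside this event and the previous ones, the advantage is at least $1/(128d)\ge\gamma$. Lemma 4 applies again. □

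## 6 Conclusion

The boosting theorem has a counterpart in clustering. A slight advantage under every weighting determines the true cluster up to a list whose length is polynomial in $n$ for fixed $\gamma$, and independent of $n$ if some error is allowed. The efficiency of boosting does not carry over. At any fixed error, the worst-case number of calls rises from $O(1/\gamma^2)$ to $\exp(\Theta(1/\gamma^2))$, and plain top-down splitting already makes this order of calls.

Our lower bounds are asymptotic and treat the clusterer as a black box. They do not contradict the loss guarantees or the experimental gains of [7]. They show that an efficient recovery guarantee for weighted clustering must use more than a weak advantage, for example a link between the loss and the true clusters.

Two questions remain open: the optimal dependence of the number of calls on $\varepsilon$, and the gap between $\gamma^{-1/2}$ and $\gamma^{-1}$ in the exponent for sure clusterers.
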